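# When a dispersion constraint imposed at every state is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that satisfies a risk constraint at the initial state of a Markov decision process (MDP) can violate it later. Osogami and Morimura repair this defect by imposing the constraint after every history, and their leading example bounds the variance of total cost. We study whether the repaired problem can be solved exactly over history-dependent policies. For finite MDPs with positive costs that may contain cycles, we prove a dichotomy for all dispersion measures that respect the convex order and are convex under scaling. If the measure is a function of the range, the constraint needs no repair, and feasibility is decidable. Otherwise, feasibility of the repaired problem is undecidable for some fixed threshold and some fixed finite set of costs and (possibly irrational) probabilities. For the variance, undecidability holds at every positive rational threshold, with unit costs and rational probabilities. For acyclic MDPs with data in binary and randomized policies, minimizing expected cost under the repaired variance constraint is NEXP-hard.

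**Keywords:** Markov decision processes, variance, deviation measures, constraints, time-consistency, undecidability

**MSC:** 90C40, 03D35, 68Q17

## 1. Introduction

An agent in a Markov decision process (MDP) often wants its total cost, $X$, to be predictable as well as small. The classical formulation minimizes $\mathsf E[X]$ subject to $\mathsf{Var}[X]\le\delta$ [10]. Osogami and Morimura [12] show that the optimal policy can violate this constraint once new information arrives, and that an agent who then replans can surely lose. They call a constraint *non-decreasing* if, once satisfied, it stays satisfied under the same policy. Their examples are bounds on the largest and smallest possible cost. Any other constraint can be made non-decreasing by imposing it after every history that can occur [12, Corollary 3]. For the variance, this gives their problem (15).

They do not say how to solve the repaired problem. For one constraint on a conditional *expectation*, Zhang, Cheng, and Conitzer [18] have since found an exact polynomial-time algorithm over a finite horizon. One might expect the variance to be manageable too, because a continuation of a policy matters only through its first two moments.

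We show that the repaired problem is undecidable. Consider a finite MDP in which $X$ is the number of steps to a destination, and fix any rational $\delta>0$. No algorithm can decide whether some policy keeps the conditional variance of $X$ at most $\delta$ after every history (Corollary 1).

Changing the measure of dispersion does not help. Among the measures that respect the convex order and are convex under scaling, the repaired constraint is always decidable exactly when the original constraint never needed repair. This happens only for functions of the range, $\max X-\min X$ (Theorem 4.1). For a general measure, the hard instances use a fixed threshold and finitely many fixed real probabilities. For the variance, the semivariance, the mean absolute deviation, and the excess of conditional tail expectation over the mean, all data can be rational.

These results use MDPs with cycles. In the finite-horizon setting of [12], with data in binary and randomized policies, we prove that problem (15) is NEXP-hard (Theorem 4.3). It therefore has no polynomial-time algorithm, without any complexity assumption. All of our results concern constraints that must hold exactly.

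Section 2 explains the mechanism with an example, and Section 3 defines the problem. Section 4 gives the theorems, with one proof deferred to Appendix A. Section 5 compares them with earlier work.

## 2. Effect of a variance bound at every state

This section is informal and considers deterministic policies with $\delta=1/2$. A traveler is sent to B or to B′ with equal probability. By circling a loop, the traveler can reach the destination from B in any positive multiple of 20 minutes, and from B′ in any positive multiple of 30 minutes. Unequal choices give a variance of at least 25, so the best feasible plan takes 60 minutes on both branches. The variance bound thus makes all branches agree on a deadline, which the traveler is free to choose.

Now suppose that, at most once in a trip, a road is one minute faster or slower than usual, with equal probability. If the deadline is met exactly with probability $y$, the variance is $1-y$. The constraint then says that $y\ge1/2$.

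For a given deadline, backward induction computes the best $y$ by averaging and maximizing. Imposing the constraint at every state adds a third operation: a state with $y<1/2$ is deleted, together with every action that can lead to it. An arbitrarily small change in $y$ can therefore determine which actions remain. We will use this operation as the conditional branch of a program, and the deadline as its running time. The main work is to show that neither randomization nor a different dispersion measure can blur the branch.

## 3. Markov decision processes

An MDP has finitely many states, including an initial state and a destination, where the process stops. Every other state has finitely many actions. An action has a finite list of outcomes, each consisting of a positive probability, a positive rational cost, and a next state.

A history, $\eta$, lists the actions and outcomes so far. A policy maps each history to a distribution over actions. Let $X$ be the total cost. For a functional $\mathsf D$ of the distribution of $X$, the repaired problem is

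$$
\begin{aligned}
\text{minimize}\quad&\mathsf E[X]\\
\text{subject to}\quad&\mathsf D[X\mid\eta]\le\delta\quad\text{for every history $\eta$ of positive probability.}
\end{aligned}\tag{1}
$$

A policy is *feasible* if $\mathsf E[X]<\infty$ and the constraints hold. Our functionals are invariant under translation, so the cost already paid is irrelevant to them. In particular, the continuation of a feasible policy is feasible from the state that it has reached.

Following [12], the constraint $\mathsf D\le\delta$ is *non-decreasing* if, in every MDP and under every policy with finite mean, its validity at a history implies its validity at all extensions of positive probability.

## 4. Conditions for decidability

### 4.1. Preliminaries

Write $\bar X=X-\mathsf E[X]$ and $x_+=\max\{x,0\}$. We write $X\preceq X'$ if

$$\mathsf E[(\bar X-k)_+]\le\mathsf E[(\bar X'-k)_+]\quad\text{for all }k\in\mathbb R.$$

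This is the convex order between the centered variables.

**Definition 4.1.** *A dispersion measure is a map $\mathsf D$ from integrable distributions to $[0,\infty]$ with the following properties.*

1. *$X\preceq X'$ implies $\mathsf D[X]\le\mathsf D[X']$.*
2. *For bounded $X$, the function $\lambda\mapsto\mathsf D[\lambda X]$ is finite and convex on $[0,\infty)$.*
3. *$\mathsf D[0]=0$, and $\mathsf D[X]>0$ for some bounded $X$.*

Examples are the variance, the standard deviation, the semivariance, the mean absolute deviation, and the range, $\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. So are $\mathsf{CTE}_\alpha-\mathsf E$ for $0<\alpha<1$ and $\mathsf{ERM}_\gamma-\mathsf E$ for $\gamma>0$, where CTE is the conditional tail expectation and ERM is the entropic risk measure. The definition is modeled on the deviation measures of [14], but it does not require homogeneity.

**Theorem 4.1.** *For a dispersion measure $\mathsf D$, the following are equivalent.*

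*(i) $\mathsf D[X]$ is a function of the range of $X$.*

*(ii) For every $\delta\ge0$, the constraint $\mathsf D\le\delta$ is non-decreasing.*

*(iii) For every $\delta\ge0$, every finite set $C$ of positive rationals, and every finite set $P\subset(0,1]$, feasibility of (1) is decidable for MDPs with costs in $C$ and probabilities in $P$.*

### 4.2. Sufficient condition

*Proof that (i) implies (ii) and (iii).* Let $\mathsf D=\varphi(\text{range})$. By Definition 4.1, $\varphi$ is convex, nondecreasing, and unbounded, with $\varphi(0)=0$. The constraint therefore says that the range is at most some finite $r$. Conditioning cannot enlarge the range, which gives (ii).

For (iii), rescale so that the costs are integers, at most $c$, and round $r$ down to an integer. Let $U_n$ be the set of states from which some policy keeps the remaining cost in $[n-r,n]$ almost surely. The problem is feasible if and only if the initial state belongs to some $U_n$.

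We have $U_n=\emptyset$ for $n<0$, and the destination belongs to $U_n$ exactly when $0\le n\le r$. Another state belongs to $U_n$ exactly when it has an action such that each outcome, of cost $c'$, leads into $U_{n-c'}$. For $n>r$, the set $U_n$ is thus a fixed function of the preceding $c$ sets. It suffices to compute the sequence beyond $r$ until a block of $c$ consecutive sets repeats. ∎

### 4.3. Necessary condition

A *two-counter machine* is a finite deterministic program with two nonnegative integer counters, initially zero. It can increment a counter, test a counter for zero, and decrement a counter that is positive. Whether such a machine halts is undecidable [11].

**Theorem 4.2.** *Suppose that the dispersion measure $\mathsf D$ is not a function of the range. Then there are $\delta>0$, finite sets $C$ and $P$, and an algorithm that maps each two-counter machine to an MDP over $C$ and $P$ with the following properties.*

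*(a) If the machine halts after $m$ steps, some deterministic policy with bounded total cost satisfies every constraint in (1) strictly. Moreover, every feasible policy has $\mathsf E[X]\ge m$.*

*(b) If the machine does not halt, no policy is feasible.*

We need three lemmas. The first shows that any disagreement about the deadline adds a proportional amount of dispersion.

**Lemma 4.1.** *Let $\Sigma\subset\mathbb R$ be a finite set with at least two points, and let $p>0$. There is a constant $K$ with the following property. Suppose that $Y$ and $Y^*$ take values in $\Sigma$, each value with probability at least $p$, and let $d$ be the total variation distance between their distributions.*

*(a) We have $Y^*\preceq(1+Kd)Y$.*

*(b) Let $T$ be integrable and integer-valued, with any dependence on $Y$. Let $n$ be an integer median of $T$, and let $t=\Pr(T\ne n)$. If $d\le2t$ and $L\ge K$, then $Y^*\preceq Y+LT$.*

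*Proof.* Let $\ell$ be the diameter of $\Sigma$, and let $\gamma$ be the smallest distance between two of its points. Put $K=\max\{4\ell/(\gamma p),\,12\ell/p\}$.

Fix $k$. If $\Pr(\bar Y^*>k)$ is 0 or 1, the required inequalities at $k$ follow from Jensen's inequality. Otherwise $|k|\le\ell$, and $\{\bar Y^*>k\}=\{Y^*\in U\}$ for a nonempty proper upper subset $U$ of $\Sigma$. Let $B=\{Y\in U\}$, so that $p\le\Pr(B)\le1-p$.

On $\Sigma$, the function $y\mapsto(y-\mathsf E[Y^*]-k)_+$ takes values in $[0,\ell]$. Also, $|\mathsf E[Y]-\mathsf E[Y^*]|\le\ell d$. Hence

$$\mathsf E[(\bar Y^*-k)_+]\le\mathsf E[(\bar Y-k)\mathbf 1_B]+2\ell d.\tag{2}$$

For (a), note that $\mathsf E[\bar Y\mathbf 1_B]\ge\gamma\Pr(B)(1-\Pr(B))\ge\gamma p/2$. Therefore

$$\mathsf E[((1+Kd)\bar Y-k)_+]\ge\mathsf E[(\bar Y-k)\mathbf 1_B]+Kd\gamma p/2,$$

and (2) applies.

For (b), we may assume that $n=0$. Let $X=Y+LT$. First suppose that $t\le p/2$, and put

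$$A=(B\cap\{T=0\})\cup\{T>0\}.$$

The events $A$ and $B$ differ only where $T\ne0$, so $p/2\le\Pr(A)\le1-p/2$. Consequently,

$$\mathsf E[\bar T\mathbf 1_A]=(1-\Pr(A))\,\mathsf E[T_+]+\Pr(A)\,\mathsf E[(-T)_+]\ge pt/2.$$

Because $|\bar Y-k|\le2\ell$, we obtain

$$\mathsf E[(\bar X-k)_+]\ge\mathsf E[(\bar X-k)\mathbf 1_A]\ge\mathsf E[(\bar Y-k)\mathbf 1_B]-2\ell t+Lpt/2.$$

The last two terms sum to at least $4\ell t\ge2\ell d$, and (2) applies.

Now suppose that $t>p/2$. A median minimizes the mean absolute deviation, so $\mathsf E[\bar T_+]=\mathsf E|\bar T|/2\ge\mathsf E|T|/2>p/4$. Thus

$$\mathsf E[(\bar X-k)_+]\ge Lp/4-2\ell\ge\ell\ge\mathsf E[(\bar Y^*-k)_+].\qquad∎$$

The second lemma finds a segment of distributions on which the constraint acts as a sharp threshold.

**Lemma 4.2.** *If $\mathsf D$ is not a function of the range, there are $\delta>0$ and distributions $\mu_0,\mu_1$, with a common finite support $\Sigma$ of positive rationals, such that $\mu_y=(1-y)\mu_0+y\mu_1$ satisfies*

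$$\mathsf D[\mu_y]>\delta\ \text{ for }0\le y<\tfrac12,\qquad\mathsf D[\mu_y]<\delta\ \text{ for }\tfrac12<y\le1.\tag{3}$$

*Proof.* We first show that $\mathsf D$ distinguishes two distributions with the same finite rational support. Suppose that it does not. Let $\varphi(r)$ be the value of $\mathsf D$ at the uniform distribution on $\{0,r\}$. This function is convex, continuous, and nondecreasing. Let $X$ be centered and nonconstant, with essential infimum $-b$ and essential supremum $a$.

If $X$ is bounded, take rationals $a'\ge a$ and $b'\ge b$. Then $X$ is dominated in $\preceq$ by the centered distribution on $\{-b',a'\}$, whose dispersion is $\varphi(a'+b')$. Hence $\mathsf D[X]\le\varphi(a+b)$. In particular, $\varphi$ is not identically zero, so $\varphi(\infty)=\infty$.

For the reverse inequality, take rationals $0<a'<a$ and $0<b'<b$. Both $\mathsf E[(X-a')_+]$ and $\mathsf E[(-b'-X)_+]$ are positive. Therefore $X$ dominates a centered distribution on $\{-b',0,a'\}$ with sufficiently small positive mass away from zero. By supposition, we may change its masses to $(\frac12,\epsilon,\frac12-\epsilon)$ without changing $\mathsf D$. Merging the last two atoms at their mean cannot increase $\mathsf D$, so

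$$\mathsf D[X]\ge\varphi\bigl(b'+(1-2\epsilon)a'\bigr).$$

Taking limits gives $\mathsf D[X]=\varphi(a+b)$, also for unbounded $X$. This contradicts the hypothesis.

Now take a segment joining two such distributions with different values of $\mathsf D$. All its atoms are at least some $p>0$. For $Y,Y^*$ on the segment, Lemma 4.1(a) and convexity under scaling give

$$\mathsf D[Y^*]\le\mathsf D[(1+Kd)Y]\le\mathsf D[Y]+d\,\mathsf D[(1+K)Y].$$

The last factor is bounded on the segment, because $Y$ is dominated by the uniform distribution on $\{-\ell,\ell\}$. Thus $\mathsf D$ is Lipschitz and nonconstant on the segment, and it has a nonzero derivative at some interior point. Let $\delta$ be its value there. A short subsegment centered at that point, suitably oriented, satisfies (3). A translation makes the support positive. ∎

Fix these objects, and let $p$ be the smallest atom of $\mu_0$ and $\mu_1$. Fix a positive integer $L\ge K$, with $K$ from Lemma 4.1.

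A *draw of type $y$* is the following random event, resolved within a single transition. A label is chosen, which is *good* with probability $y$ and *bad* otherwise. A cost $Y$ is then sampled from $\mu_1$ if the label is good, and from $\mu_0$ if it is bad.

Consider a state from which every path to the destination contains exactly one draw, with all other costs being multiples of $L$. Under any policy with finite mean, the remaining cost is $X=Y+LT$. Here $Y$ has distribution $\mu_{\Pr(\text{good})}$, and the integer $T$ may depend on $Y$. Define the *score* of the policy at $n$ by

$$G_n=\Pr(T=n\text{ and the label is good}).$$

**Lemma 4.3.** *If such a policy has $\mathsf D[X]\le\delta$, then $G_n\ge1/2$ for one integer $n$, and $G_{n'}\le1/4$ for all $n'\ne n$.*

*Proof.* Let $y=\Pr(\text{good})$, let $n$ be an integer median of $T$, and let $t=\Pr(T\ne n)$. Put $y^*=(y-2t)_+$. The distance between $\mu_y$ and $\mu_{y^*}$ is at most $2t$, so Lemma 4.1(b) gives $\mathsf D[\mu_{y^*}]\le\delta$. By (3), we have $y-2t\ge1/2$. Hence $G_n\ge y-t\ge1/2$, and $G_{n'}\le t\le1/4$ for $n'\ne n$. ∎

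*Proof of Theorem 4.2.* The proof has three parts.

*Part I: Construction.* Let $(q_m,x_m)$ be the location and the pair of counters after $m$ steps, for as long as the run lasts. Write $x=(x^1,x^2)$.

Each transition $e$ of the machine has a source, a target, an update that changes the counters by at most one, and a guard

$$\tau_e(x)\in\{\tfrac12,\ \tfrac12-x^i,\ x^i-\tfrac12\}.$$

The three forms represent no test, a test for zero, and a test for positivity. A guard never vanishes on integers, and $e$ is *enabled* at its source when $\tau_e(x)>0$. Add a transition $e_H$ from the halting location, with guard $\frac12$ and no target.

Let $F=\{0,\pm\frac12,\pm1,\pm x^1,\pm x^2\}$, a set of functions of $x$. For each $e$, write $\tau_e=f_1+f_2$ with $f_1,f_2\in F$. For each $e\ne e_H$ and $f\in F$, write the value of $f$ after the update as $f_3+f_4$, where $f_3,f_4\in F$ are evaluated before the update.

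The MDP has a waiting state $W$, a *test state* $[e]$ for each transition, and a *storage state* $(q,f)$ for each location $q$ and each $f\in F$. The initial state is $[e_H]$. The actions are as follows.

* At $W$, the agent pays $L$ and chooses whether to stay or to go to the destination.
* At $[e]$, where $e$ has source $q$, there is one action:
  * with probability $\frac14$ each, pay $L$ and go to $(q,f_1)$ or $(q,f_2)$;
  * with probability $\frac12$, make a draw of type $\frac14$ and go to $W$.
* At $(q',f)$, there is one action for each transition $e$ from a location $q$ to $q'$:
  * with probability $\frac14$, pay $L$ and go to $[e]$;
  * with probability $\frac1{16}$ each, pay $2L$ and go to $(q,-f_1)$, $(q,-f_2)$, $(q,f_3)$, or $(q,f_4)$;
  * with probability $\frac12$, make a draw of type $\frac78$ and go to $W$.
* At $(q',f)$, there is also a *final action*, which makes a draw and goes directly to the destination. Its type is $\frac34+f(0,0)/32$ if $q'=q_0$, and 0 otherwise.

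The costs and probabilities come from finite sets that do not depend on the machine. Lemma 4.3 applies at all storage and test states.

*Part II: Bounds on the scores.* Let $\epsilon_m=16^{-m}/32$. Because $|f(x_m)|\le\max\{1,m\}$, we have $|\epsilon_mf(x_m)|\le1/32$.

Call $(q,f)$ *active at $n$* if $n=2m$ and $q=q_m$ for some $m$. Call $[e]$ active at $n$ if $n=2m+1$ and $e$ is enabled at $(q_m,x_m)$. We claim that every policy feasible from the given state obeys the following upper bound on $G_n$.

| State | Active at $n$ | Not active at $n$ |
|---|---|---|
| $(q,f)$ | $\frac34+\epsilon_mf(x_m)$ | $\frac{23}{32}$ |
| $[e]$ | $\frac12+\frac14\epsilon_m\tau_e(x_m)$ | $\frac14$ |

All bounds in the first row lie in $[\frac{23}{32},\frac78]$. We use induction on $n$, starting from $G_n=0$ for $n<0$. After an outcome of cost $L$ or $2L$, the relevant score is that of a feasible continuation at $n-1$ or $n-2$. After a draw of type $y$, the conditional score is at most $y$.

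Consider $[e]$ with source $q$. If the storage states of $q$ are active at $n-1=2m$, then

$$G_n\le\tfrac14\bigl(\tfrac32+\epsilon_m\tau_e(x_m)\bigr)+\tfrac18=\tfrac12+\tfrac14\epsilon_m\tau_e(x_m).\tag{4}$$

This is the claim when $e$ is enabled. If $e$ is not enabled, (4) gives $G_n<1/2$. If the storage states of $q$ are not active at $n-1$, then $G_n\le\frac{23}{64}+\frac18<\frac12$. In both of these cases, Lemma 4.3 improves the bound to $G_n\le1/4$.

Consider $(q',f)$, and condition on its first action. For the final action, the score vanishes unless $n=0$ and $q'=q_0$, in which case it equals the active bound.

For the action associated with $e$, first suppose that $[e]$ is active at $n-1=2m+1$. Then $(q',f)$ is active at $n$, and the score is at most

$$
\tfrac14\bigl(\tfrac12+\tfrac14\epsilon_m\tau_e(x_m)\bigr)+\tfrac1{16}\bigl(3-\epsilon_m\tau_e(x_m)+\epsilon_mf(x_{m+1})\bigr)+\tfrac7{16}
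=\tfrac34+\epsilon_{m+1}f(x_{m+1}).\tag{5}
$$

If $[e]$ is not active at $n-1$, the score is at most $\frac14\cdot\frac14+\frac14\cdot\frac78+\frac7{16}=\frac{23}{32}$. Averaging over the first action proves the claim.

If a policy is feasible from $[e_H]$, Lemma 4.3 gives an $n$ with $G_n\ge1/2$. Then $[e_H]$ is active at $n$, so the machine halts after $m=(n-1)/2$ steps. Moreover, $\mathsf E[X]\ge Ln/2\ge m$. This proves (b) and the last assertion of (a).

*Part III: A feasible policy.* For each state active at $n$, we define by induction a deterministic policy under which $T=n$ surely.

At $(q_0,f)$ with $n=0$, take the final action. At a storage state active at $2m+2$, take the action associated with the transition enabled at $(q_m,x_m)$. At a test state, take the only action. Every storage or test state reached next is active at the remaining value of $n$, so its policy is already defined. At $W$, wait until the total $T$ equals $n$. This is possible because $W$ is entered only from states with $n\ge1$.

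The bounds (4) and (5) now hold with equality. At each active state, the probability $y$ of a good label therefore equals the entry in the table, which exceeds $1/2$. The remaining cost has distribution $\mu_y$ shifted by $Ln$, so its dispersion is less than $\delta$ by (3). At $W$, the remaining cost is deterministic. If the machine halts, $[e_H]$ is active at some $n$, which proves (a). ∎

*Completion of the proof of Theorem 4.1.* Suppose that (i) fails. Theorem 4.2 shows that (iii) fails. The distributions in Lemma 4.2 have the same finite support, so $\mu_1=\epsilon\mu_0+(1-\epsilon)\nu$ for some $\epsilon\in(0,1)$ and some distribution $\nu$. Consider an MDP that first selects one of the two components at unit cost, and then samples a cost from it. The constraint holds initially and fails once $\mu_0$ is selected. Thus (ii) fails. ∎

### 4.4. Remarks on standard dispersion measures

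Irrational numbers can enter the construction only through Lemma 4.2. For the usual measures, they can be avoided.

**Corollary 1.** *Let $\mathsf D$ be the variance, the standard deviation, the semivariance, the mean absolute deviation, or $\mathsf{CTE}_\alpha-\mathsf E$ for a rational $\alpha\in(0,1)$. Fix any rational $\delta>0$. Feasibility of (1) is undecidable for MDPs with unit costs and rational probabilities, whether policies are randomized or deterministic. No computable function of the size of the MDP bounds the optimal value of all feasible instances.*

*Proof.* The standard deviation reduces to the variance. For a positive integer $a$, let $\nu_\theta$ have masses $(\theta/2,1-\theta,\theta/2)$ on $\{1,a+1,2a+1\}$. The other four measures take the values

$$a^2\theta,\qquad a^2\theta/2,\qquad a\theta,\qquad\frac{a\theta}{2(1-\alpha)},$$

the last provided that $\theta\le\min\{\alpha,1-\alpha\}$. For large $a$, the solution $\theta^*$ of $\mathsf D[\nu_\theta]=\delta$ is small and rational. Then $\mu_0=\nu_{3\theta^*/2}$ and $\mu_1=\nu_{\theta^*/2}$ satisfy (3), and the construction has integer costs and rational probabilities.

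Replace each outcome of cost $c$ by a path of $c$ unit steps, deterministic after its first step. An inserted state has the same conditional dispersion as the end of its path, so feasibility is unchanged. Finally, by Theorem 4.2(a), a computable bound on the optimal value would give a computable bound on the halting time. ∎

### 4.5. Finite horizon

An acyclic MDP has finitely many histories. For the variance, (1) is then a finite semialgebraic problem, and it is decidable. It remains provably intractable.

**Theorem 4.3.** *Let $\mathsf D=\mathsf{Var}$ and $\delta=1$. Given an explicitly listed acyclic MDP and a number $v$, with all data rational and written in binary, it is NEXP-hard to decide whether some feasible randomized policy has $\mathsf E[X]\le v$.*

The proof is in Appendix A.

For comparison, the problem with the variance constrained only at the initial state is in PSPACE. The attainable pairs $(\mathsf E[X],\mathsf E[X^2])$ form a convex polygon whose vertices come from deterministic policies and have polynomial bit length. Its support function can be evaluated in polynomial space by recursion over histories. The variance is concave in this pair, so its minimum subject to $\mathsf E[X]\le v$ occurs at a vertex of the truncated polygon. One can enumerate the candidate points and test each against all candidate edge normals in polynomial space.

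## 5. Implications for previously studied MDPs

### 5.1. Constraints imposed at every state

Imposing a constraint from future states, or along sample paths, goes back at least to Haviv [9], Gábor et al. [5], and Geibel [7]. Chow and Pavone [4] give a time-consistent formulation of risk constraints. The algorithm of Zhang et al. [18] and the subprocess constraints of Gan and Mandal [6] concern conditional expectations, which are linear in the distribution. Theorem 4.3 shows that the polynomial-time result of [18] cannot extend to a single variance constraint, even on the cost that is being minimized.

The repair in [12] preserves feasibility over time, but it need not preserve optimality. Suppose that the initial state leads, with equal probability, to the destination at cost 3 or to a state $s$ at cost 1. From $s$, the agent can finish at cost 1 or at cost 2. Starting at $s$, it is optimal to pay 1 surely. From the initial state, that choice has variance $1/4$ and is infeasible for $\delta<1/4$. Hence [12, Theorem 4.1] needs an additional hypothesis: the policy spliced together in its proof may be infeasible at the earlier time. We do not use that theorem.

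### 5.2. Mean-variance MDPs

Mannor and Tsitsiklis [10] prove NP-hardness results and give pseudopolynomial algorithms for a variance constraint at the initial state over a finite horizon. Piribauer et al. [13] maximize the mean minus a multiple of the variance in exponential space, for shortest-path MDPs with nonnegative weights. In both works, the variance is evaluated once. Our reduction evaluates it at intermediate states, where Lemma 4.3 turns an arbitrarily small deficit in the score into a constant one.

### 5.3. Undecidability and hardness in MDPs

Policy synthesis is undecidable for the probabilistic temporal logic PCTL [3] and for a global window variant [2]. There the input includes a formula, which can combine many probabilistic conditions. Our constraint is one fixed inequality on one cost, and it is the same at every state.

Several ingredients of our proofs are known. Representing signed numbers by small deviations of probabilities from a constant goes back to Turakainen [16]. Balaji et al. [1] use offsets and scaling to make value iteration perform arithmetic. In Appendix A, the use of prime denominators follows Wojtczak [17], and the verifier is an exact-cost game of the kind used by Haase and Kiefer [8].

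## 6. Conclusion

Bounds on extreme outcomes are the examples of non-decreasing constraints in [12]. Among dispersion measures, we have shown that functions of the range are the only examples. We have also shown that imposing any other dispersion measure at every state leads to an undecidable problem in MDPs with cycles. For the variance, the problem remains NEXP-hard without cycles.

The feasible policies in Theorem 4.2 satisfy their constraints strictly, but their margins shrink with the running time of the machine. Our results therefore do not exclude algorithms that may exceed $\delta$ by a prescribed tolerance. They also do not settle the discounted case, or the case of cyclic MDPs in which every policy reaches the destination almost surely.

## Appendix A. Proof of Theorem 4.3

Fix a language in NEXP and an input $w$. "Polynomial" means polynomial in the length of $w$.

We may use costs of either sign. To make them positive, number the states in topological order and add to each cost a large constant times the increase in this number. The remaining cost from each state then changes only by a constant.

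**Step 1: A partition problem of exponential size.** The Cook–Levin construction gives a 3-CNF formula of exponential size that is satisfiable exactly when $w$ is in the language. Each bit of this formula is computable in polynomial space.

Represent truth values by $\pm1$. Replace a clause with literals $l_1,l_2,l_3$ by the equation

$$l_1+l_2+l_3+s+s'-\sigma_0=0,$$

where $s,s'$ are new variables and $\sigma_0$ is shared by all clauses. A global change of sign lets us assume that $\sigma_0=1$. The equation can then be satisfied exactly when the clause is true.

Give each occurrence of a variable its own copy, and link consecutive copies by equations $\sigma-\sigma'=0$. We obtain a system $\sum_ia_{ki}\sigma_i=0$ with coefficients in $\{0,\pm1\}$. Each equation has at most six variables, and each variable occurs in at most three equations. Add unused variables until at least half are unused and the total number is a power of two.

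Let $p_k$ be the $k$th prime above 64, and put

$$b_i=\frac1{16}+\sum_k\frac{a_{ki}}{p_k}\in\Bigl(0,\frac18\Bigr).$$

The system has a solution exactly when $\sum_i\sigma_ib_i=0$ for some signs $\sigma_i$. Given a solution of the system, choose the unused signs so that $\sum_i\sigma_i=0$. Conversely, $\sum_i\sigma_ib_i=0$ implies that $p_k$ divides $\sum_ia_{ki}\sigma_i$, which must then vanish.

By Lagrange's four-square theorem, there are nonnegative rationals $h_{i1},\dots,h_{i4}$ of polynomial bit length such that

$$b_i^2+2(h_{i1}^2+\dots+h_{i4}^2)=1/64.$$

For each $i$, list sixteen sets: the pair $\{b_i,-b_i\}$, the eight singletons $\{h_{il}\}$ and $\{-h_{il}\}$, and seven copies of $\{0\}$. Denote the whole list by $A_j$ for $0\le j<2^m$. Let $g_j\in[0,1/8]$ be the common absolute value of the elements of $A_j$. Then:

* the average of $g_j^2$ is $1/1024$;
* $w$ is in the language exactly when there are $t_j\in A_j$ with $\sum_jt_j=0$;
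* $A_j$ is computable from $j$ in polynomial space, by exhaustive search for the primes and the squares.

**Step 2: Four lotteries for each $j$.** If $g_j=u/v'>0$ in lowest terms, choose powers of two $\lambda<\lambda'$, of polynomial bit length, with $\lambda v'<g_j$ and $1/8<\lambda'v'\le1/4$. Consider the points

$$(t,J)=(\pm\lambda v',\lambda u),\quad(\pm\lambda'v',\lambda'u).$$

Keep only the signs that occur in $A_j$, repeating points so that there are four. All four satisfy $J=g_j|t|>0$. If $g_j=0$, take four copies of $(0,0)$.

Associate with $(t,J)$ the lottery on $\{-2,0,2\}$ with mass $(1+J)/8\pm t/4$ at $\pm2$. It has mean $t$ and second moment $1+J$. These two masses are dyadic rationals in $(0,1/2)$ with at most $r$ binary digits, where $r$ is polynomial. Their digits are computable in polynomial space.

**Step 3: Verifiers.** Let $\Phi(j)$ be a predicate computable in polynomial space, and let $L$ be a positive integer. We construct an acyclic MDP of polynomial size with costs in $L\mathbb Z$ and the following properties.

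* If $\Phi(j)$ holds, some deterministic policy pays exactly $Lj$.
* Otherwise, every policy pays a different amount with probability at least $\epsilon$, where $\log(1/\epsilon)$ is polynomial and independent of $L$.

Express $\Phi(j)$ as a quantified CNF formula of polynomial size, with the bits of $j$ free and $z_0,\dots,z_{d-1}$ quantified [15]. Set the $z_l$ in order, by the agent for existential variables and by a fair coin for universal ones. Setting $z_l$ costs $-L2^{m+l}z_l$. Next, draw a clause uniformly, and let the agent select one of its literals. Finally, the agent writes a number $N$ of $m+d$ bits, one bit at a time, paying $LN$ in total. The bit corresponding to the selected literal is forced to make that literal true.

The total cost is $Lj$ exactly when $N=j+\sum_l2^{m+l}z_l$. The agent can write this $N$ exactly when the selected literal is true under $(j,z)$. This proves the first property. If $\Phi(j)$ fails, the coins follow a winning universal strategy with probability at least $2^{-d}$, and some clause is then false. This proves the second.

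We use polynomially many verifiers with a common $\epsilon$. Choose $L\ge4$, of polynomial bit length, so that $\epsilon(L-2)(L-3)>7$. The *trivial verifier* is the one for the predicate that is always true.

**Step 4: The MDP.** Let $Q^*=\frac12(1+\frac1{1024})$. The initial state has one action. With probability $1/2$, it ends the process with a lottery on $\{0,1,2\}$ of mean 1 and variance $\frac32-Q^*$. Otherwise, it enters a *sampler* at no cost.

The sampler draws the bits of $j$ with $m$ fair coins, paying $-Lj$ in total. One more fair coin leads either to the trivial verifier or to a state $S$. The states do not record $j$.

State $S$ has four actions. Action $a$ leads at no cost to a state $(a,\varsigma,l)$ with probability $2^{-l}$, for each $\varsigma=\pm1$ and $2\le l\le r$. The remaining probability leads to the trivial verifier. At $(a,\varsigma,l)$, the agent announces a bit $b$ and pays $2\varsigma b$. It then enters the verifier for the predicate that $b$ is the $l$th binary digit of the mass at $2\varsigma$ in the $a$th lottery of $j$.

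Call play *honest* if announcements are true and every verifier entered pays exactly $Lj$. Given $j$ and action $a$, honest play makes the total cost $X$ follow the $a$th lottery of $j$.

**Step 5: The constraint at $S$.** Given $j$ and arrival at $S$, let $t_j$ and $1+J_j$ be the conditional mean and second moment of $X$.

For $|\kappa|\le1$, honest play minimizes $\mathsf E[X^2-\kappa X]$ from every successor of $S$. To see this, note that its value is at most 6. Any verifier payment other than $Lj$ gives $X^2-\kappa X\ge(L-2)(L-3)>6$. Because $X^2-\kappa X\ge-1/4$ always holds, a false announcement gives an expectation of at least $\epsilon(L-2)(L-3)-1/4>6$. Thus every policy satisfies

$$J_j-\kappa t_j\ge\min\{J-\kappa t:(t,J)\text{ is one of the four points of }j\}.\tag{A.1}$$

The variance constraint at $S$ is $J_j\le t_j^2$. We claim that it implies

$$J_j\ge g_j^2,\quad\text{with equality only if }t_j\in A_j.\tag{A.2}$$

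If $g_j=0$, taking $\kappa=\pm1$ in (A.1) gives $J_j\ge|t_j|$, which proves (A.2).

If $g_j>0$, taking $\kappa=0$ gives $J_j>0$, so $t_j\ne0$. Taking $\kappa=g_j\operatorname{sign}(t_j)$ gives $J_j\ge g_j|t_j|$, with strict inequality if the sign of $t_j$ does not occur in $A_j$. Together with $J_j\le t_j^2$, this yields $|t_j|\ge g_j$, and (A.2) follows.

Conversely, each $t_j\in A_j$ is attained with $J_j=g_j^2$ by randomizing between two actions of the appropriate sign and playing honestly. The conditional variance is then 1 at $S$, and it is 0 afterwards and in the trivial verifier. Within the sampler, the conditional second moment is at most $(1+1/64)/2<1$. All constraints after the initial state therefore hold.

**Step 6: The constraint at the initial state.** For a feasible policy, let $t$ and $Q$ be the mean and second moment of $X$ given entry to the sampler. By (A.2), we have $Q\ge Q^*$. Equality requires that $t_j\in A_j$ for all $j$ and that $X=0$ on the branch that avoids $S$. In that case, $t=2^{-m-1}\sum_jt_j$.

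At the initial state, $\mathsf E[X]=(1+t)/2$, and

$$\mathsf{Var}[X]=\frac{Q-t^2}2+\frac{3/2-Q^*}2+\frac{(t-1)^2}4=1+\frac{Q-Q^*}2-\frac{t(t+2)}4.$$

Since $\mathsf{Var}[X]\le1$, the first expression gives $t\ge-1$. The second gives $t(t+2)\ge2(Q-Q^*)\ge0$. Hence $t\ge0$, and $t=0$ forces $Q=Q^*$.

A feasible policy with $\mathsf E[X]\le1/2$ therefore yields $t_j\in A_j$ with $\sum_jt_j=0$. Conversely, given such $t_j$, the policy of Step 5 has $t=0$ and $Q=Q^*$, so it is feasible and has mean $1/2$. By Step 1, such a policy exists exactly when $w$ is in the language. The MDP is constructed in polynomial time, which completes the proof. ∎
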